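\documentclass{elsart}
\usepackage{amssymb}

\newcommand{\R}{{\mathbf{R}}}
\newcommand{\F}{{\mathbf{F}}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\vi}{{\sf V}}
\newcommand{\cl}{\mathop{\rm cl}}
\newcommand{\conv}{\mathop{\rm conv}}

\begin{document}
\begin{frontmatter}

\title{LP-type Problems as Convex Programs: Linearly Many Variables Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} proved that every LP-type
problem has a \emph{concrete} representation, whose constraints are subsets of
an ordered ground set. We ask how geometric this representation can be made.
Every LP-type problem with $n$ constraints has the same bases as some convex
program in $n$ variables. We show that this is optimal up to a constant factor
even in fixed combinatorial dimension: some problems of combinatorial dimension
at most $5$, and some nondegenerate ones of combinatorial dimension at most $7$,
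need $\Omega(n)$ variables. In combinatorial dimension $2$, by contrast,
$O(\sqrt n\log^5n)$ variables suffice, and $\Omega(n^{1/3})$ can be necessary.
The construction also gives $5$-collapsible complexes on $n$ vertices that are
nerves of convex sets only in dimension $\Omega(n)$. This is the largest
possible order of the gap between collapsibility and representability, which
Tancer had shown to be unbounded.
\end{abstract}

\begin{keyword}
LP-type problem \sep violator space \sep convex programming \sep nerve \sep
$d$-collapsible complex \sep sign rank
\end{keyword}

\end{frontmatter}

\section{Introduction}

LP-type problems were introduced by Sharir and Welzl \cite{SW} to isolate the
properties of linear programming that certain randomized algorithms use. When
the combinatorial dimension is fixed, these algorithms \cite{SW,MSW,Cla} need
only a linear expected number of primitive operations.

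\begin{defn}
An \emph{LP-type problem} $(H,w)$ consists of a finite set $H$ of
\emph{constraints} and a map $w$ from $2^H$ to a linearly ordered set such that
for all $F\subseteq G\subseteq H$ and $h\in H$:

\begin{tabular}{ll}
Monotonicity: & $w(F)\leq w(G)$;\\
Locality: & if $w(F)=w(G)<w(G\cup\{h\})$, then $w(F)<w(F\cup\{h\})$.
\end{tabular}

A \emph{basis of $G$} is an inclusion-minimal $B\subseteq G$ with $w(B)=w(G)$.
The \emph{combinatorial dimension} is the maximum size of a basis of any set.
The problem is \emph{nondegenerate} if distinct bases have distinct values.
\end{defn}

The best known examples are convex programs. The smallest ball enclosing a point
set in $\R^d$, for instance, is found by minimizing a linear function of center
and radius subject to one convex constraint per point. The number of variables,
$d+1$, also bounds the combinatorial dimension.

The axioms mention no space of solutions, but G\"artner, Matou\v{s}ek, R\"ust
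and \v{S}kovro\v{n} \cite{GMRS} showed that one can always be supplied. Passing
through acyclic violator spaces, they represent each constraint by a subset of a
linearly ordered ground set, and each value by the minimum of an intersection. A
related model is due to Amenta \cite{Ame}. The ground set in \cite{GMRS}
consists of equivalence classes of bases and carries no geometry. One would like
to improve the theorem by making the constraints and the objective convex, in a
Euclidean space whose dimension is not much larger than the combinatorial
dimension.

We determine how far such an improvement can go. A convex representation with
one variable per constraint is easy to find. Our main result is that
\emph{already in combinatorial dimension $5$, no more than a constant factor can
be saved in the worst case}. The lower bound allows arbitrary convex sets as
constraints, however complicated their description. Degeneracy is known to be a
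real obstacle in the abstract setting \cite{MS}, but it is not the cause here:
the same bound holds for nondegenerate problems of combinatorial dimension at
most $7$. In combinatorial dimension $2$, on the other hand, we construct
representations with about $\sqrt n$ variables for $n$ constraints.

The closest earlier work concerns intersection patterns of convex sets. Wegner
\cite{Weg} proved that nerves of convex sets in $\R^d$ are $d$-collapsible.
Alon, Kalai, Matou\v{s}ek and Meshulam \cite{AKMM} asked whether, conversely,
every $d$-collapsible complex is such a nerve in some dimension $f(d)$.
Matou\v{s}ek and Tancer \cite{MT} showed that dimension $2d-1$ can be necessary.
Tancer \cite{Tan} then gave a negative answer: finite projective planes define
$2$-collapsible complexes that are not all representable in any one dimension.
His theorem implies that no fixed number of variables suffices in combinatorial
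dimension $3$. It rests on Pach's selection theorem and states no rate of
growth. We obtain the rate $\Omega(\sqrt n)$ for $2$-collapsible complexes on
$n$ vertices, and $\Omega(n)$ for $5$-collapsible ones. The latter is optimal,
since by another result of Wegner every complex on $n$ vertices is representable
in $\R^{n-1}$; see \cite[Theorem 12]{Lew}.

Our lower bounds count sign patterns with Warren's theorem, a method going back
to Alon, Frankl and R\"odl \cite{AFR}. Ben-David, Eiron and Simon \cite{BES} and
Alon, Moran and Yehudayoff \cite{AMY} applied it to sparse incidence structures
to find set systems of small VC dimension that are hard to represent by
\emph{halfspaces}. Our lower bounds in combinatorial dimensions $2$ and $3$ are
direct adaptations of their argument. With $n$ points and $n$ halfspaces,
however, bounded VC dimension always permits a representation in dimension
$O(n^{1-c})$ for some $c>0$ \cite{AMY}. The new ingredient in the linear bound
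is a way of making $n$ constraints force $\Theta(n^2)$ separating hyperplanes,
which realize $\Theta(n^3)$ freely chosen signs on $\Theta(n^2)$ points, while
all bases stay small.

Section~\ref{sec:results} defines convex representations and states the results.
Section~\ref{sec:rep} gives the representation in $\R^n$, and
Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:two} proves
the upper bound in combinatorial dimension $2$.

\section{Structural Results}\label{sec:results}

\subsection{Convex representations.}
A \emph{concrete LP-type problem} \cite{GMRS} is given by a linearly ordered set
$(X,\preceq)$ and subsets $C_h\subseteq X$, $h\in H$, such that each of the sets
$C_G:=X\cap\bigcap_{h\in G}C_h$ is empty or has a minimum. The value of $G$ is
$\min C_G$, or $+\infty$ if $C_G=\emptyset$. This is an LP-type problem. Two
problems on $H$ are \emph{basis-equivalent} if every $G\subseteq H$ has the same
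bases in both.

\begin{defn}
A \emph{convex representation} of $(H,w)$ in $\R^D$ is a basis-equivalent
concrete LP-type problem in which $X$, all $C_h$, and all sets
$\{x\in X\colon x\prec a\}$ with $a\in X$ are convex subsets of $\R^D$. The
least such $D$ is the \emph{convex dimension} of $(H,w)$. By $D(n,\delta)$ we
denote the largest convex dimension of a problem with at most $n$ constraints
and combinatorial dimension at most $\delta$.
\end{defn}

The condition on $\preceq$ holds whenever points are compared by a convex
objective function and ties are broken lexicographically. Our upper bounds use
only polytopes and linear objectives.

\begin{thm}\label{thm:main}
Every LP-type problem with $n$ constraints has convex dimension at most $n$, and
\[
D(n,5)\geq\left(\frac1{60}-o(1)\right)n.
\]
Thus $D(n,\delta)=\Theta(n)$ for all $\delta\geq5$. The same lower bound holds
for nondegenerate problems of combinatorial dimension at most $7$.
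\end{thm}

For smaller combinatorial dimension our bounds do not match.

\begin{thm}\label{thm:small}
We have $D(n,4)=\Omega(n^{2/3})$, $D(n,3)=\Omega(n^{1/2})$ and
$D(n,2)=\Omega(n^{1/3})$. Moreover, $D(n,2)=O(n^{1/2}\log^5n)$.
\end{thm}

\subsection{Nerves.}
A \emph{complex} on $H$ is a family $\K\subseteq2^H$ closed under taking
subsets; its members are \emph{faces}. It is \emph{$D$-representable} if it is
the nerve of convex sets $C_h\subseteq\R^D$, meaning that a nonempty $G$ is a
face exactly if $\bigcap_{h\in G}C_h\neq\emptyset$. An \emph{elementary
$d$-collapse} picks a face with at most $d$ elements that lies in only one
maximal face, and deletes all faces containing it. The complex is
\emph{$d$-collapsible} if all faces can be deleted by such steps.

\begin{thm}\label{thm:nerves}
There are $5$-collapsible complexes with at most $n$ vertices that are
$D$-representable only for $D\geq(1/60-o(1))n$. There are $2$-collapsible
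complexes with at most $n$ vertices that are $D$-representable only for
$D=\Omega(\sqrt n)$.
\end{thm}

\section{Representing LP-type Problems by Convex Programs}\label{sec:rep}

\subsection{Preliminaries on LP-type Problems}
The set of \emph{violators} of $G$ is
$\vi(G)=\{h\in H\colon w(G\cup\{h\})>w(G)\}$. We put $\cl(G)=H\setminus\vi(G)$
and call the sets of this form \emph{closed}. Two facts from
\cite[Section 3.2]{GMRS} will be used:
\begin{eqnarray}
&&w(\cl(G))=w(G),\label{eq:cl}\\
&&\mbox{for $F\subseteq G$:}\quad
w(F)=w(G)\ \Longleftrightarrow\ \vi(F)=\vi(G).\label{eq:same}
\end{eqnarray}
By (\ref{eq:same}), the mapping $\vi$ determines the bases of every set.
Conversely, $h\notin\vi(G)$ holds exactly if $G\cup\{h\}$ has a basis inside
$G$. Hence two problems are basis-equivalent if and only if they have the same
mapping $\vi$.

It is convenient to write concrete problems in the following form.

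\begin{defn}
A \emph{list} on $H$ is a sequence $U_1,\ldots,U_m$ of subsets of $H$ in which
$U_m$, and no other member, equals $H$. It defines the values
$w(G)=\min\{i\colon G\subseteq U_i\}$.
\end{defn}

This $w$ is monotone, and $w(G\cup\{h\})>w(G)$ is equivalent to
$h\notin U_{w(G)}$. So every list defines an LP-type problem, with
$\cl(G)=U_{w(G)}$. The next lemma restates the representation theorem of
\cite{GMRS}.

\begin{lem}\label{lem:list}
The distinct closed sets of an LP-type problem, sorted by value with ties broken
arbitrarily, form a list that defines a basis-equivalent problem.
\end{lem}

\pf A closed set $U$ satisfies $\cl(U)=U$, by (\ref{eq:cl}) and (\ref{eq:same}).
If $G\subseteq U$, then $w(\cl(G))=w(G)\leq w(U)$, and equality forces
$\cl(G)=U$ by (\ref{eq:same}). Thus $\cl(G)$ is the first closed set that
contains $G$. In particular, $H$ comes last, and the list has the same violators
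as the given problem. \qed

\subsection{LP-type Problems yield Convex Programs}

\begin{prop}\label{prop:upper}
Every LP-type problem $(H,w)$ has a convex representation in $\R^H$ in which $X$
is a polytope, the objective is linear, and $C_h=\{x\in X\colon x_h\leq0\}$.
\end{prop}

\pf We may assume that $w$ is defined by a list $U_1,\ldots,U_m$. Let $n=|H|$,
let $p_i$ be $(n+1)^{-i}$ times the characteristic vector of $H\setminus U_i$,
and let $X=\conv\{p_1,\ldots,p_m\}$. The objective $-\sum_hx_h$ is strictly
increasing along $p_1,\ldots,p_m$. All coordinates are nonnegative on $X$, so
$C_G=\conv\{p_i\colon G\subseteq U_i\}$. The unique optimum of $C_G$ is
therefore $p_{w(G)}$. \qed

\section{Lower Bounds}\label{sec:lower}

\subsection{Convex Representations yield Sign Patterns}
To an LP-type problem we associate the complex
\[
\K(w)=\{G\subseteq H\colon w(G)<w(H)\}
     =\{G\subseteq H\colon\vi(G)\neq\emptyset\}.
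\]
Basis-equivalent problems have the same complex. For a list, the faces are the
subsets of $U_1,\ldots,U_{m-1}$.

\begin{obs}\label{obs:nerve}
If $(H,w)$ has a convex representation in $\R^D$, then $\K(w)$ is
$D$-representable.
\end{obs}

\pf Let $L=\{x\in X\colon x\prec\min C_H\}$, or $L=X$ if $C_H$ is empty. A set
$G$ has smaller value than $H$ exactly if $C_G$ meets $L$. So $\K(w)$ is the
nerve of the convex sets $C_h\cap L$. \qed

Let $\Gamma$ be a bipartite graph, whose two vertex classes we call \emph{rows}
and \emph{columns}. A \emph{signing} $\sigma$ gives every edge $(r,c)$ a sign
$\sigma(r,c)\in\{+,-\}$. It is \emph{realizable in $\R^D$} if there are points
$x_r\in\R^D$ and affine functions $g_c$ such that $g_c(x_r)$ is nonzero and has
sign $\sigma(r,c)$ for every edge.

\begin{defn}
A complex $\K$ \emph{encodes} $\sigma$ if there are nonempty faces $U_r$, one
for each row, and nonempty sets $F_c^+,F_c^-$, two for each column, such that
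\[
F_c^+\cup F_c^-\notin\K\ \mbox{ for every $c$},\qquad
F_c^{\sigma(r,c)}\subseteq U_r\ \mbox{ for every edge $(r,c)$}.
\]
\end{defn}

Warren's theorem \cite{War} says that $E$ real polynomials of degree at most $k$
in $\ell\leq E$ variables attain at most $(4ekE/\ell)^\ell$ sign vectors without
zero entries. We use it as in \cite{AFR,BES,AMY}.

\begin{lem}\label{lem:count}
Every bipartite graph with $N$ vertices and $E$ edges has a signing $\sigma$
such that a complex encoding $\sigma$ can be $D$-representable only if
$D+1>E/(8N)$.
\end{lem}

\pf We first show that if the nerve of convex sets $C_h\subseteq\R^D$ encodes a
signing, then this signing is realizable in $\R^D$. Choose
$x_r\in\bigcap_{h\in U_r}C_h$ for every row, and fix a column $c$. The points of
its positive neighbors lie in $\bigcap_{h\in F_c^+}C_h$, and those of its
negative neighbors lie in $\bigcap_{h\in F_c^-}C_h$. These two convex sets are
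disjoint. The two finite point sets thus have disjoint convex hulls, and some
affine function $g_c$ is positive on the first and negative on the second.

Now let $D$ be the largest integer with $D+1\leq E/(8N)$; if $D<0$, there is
nothing to prove. The $E$ numbers $g_c(x_r)$ are polynomials of degree at most
$2$ in the coordinates of the points and the coefficients of the functions.
Adding unused variables, we have $\ell=(D+1)N$ variables, and $\rho:=E/\ell$ is
at least $8$. Then $8e\rho<2^\rho$, so the number of signings realizable in
$\R^D$ is at most $(8e\rho)^\ell<2^E$. Any other signing is realizable neither
in $\R^D$ nor in a smaller dimension. \qed

\subsection{Combinatorial Dimensions Two and Three}\label{sec:girth}
The simplest encoding spends two constraints on each column.

\begin{prop}\label{prop:girth}
$D(n,3)=\Omega(n^{1/2})$ and $D(n,2)=\Omega(n^{1/3})$.
\end{prop}

\pf Let $\Gamma$ have no $4$-cycle and no isolated vertex, and let $\sigma$ be
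the signing from Lemma~\ref{lem:count}. Take constraints $c^+,c^-$ for every
column $c$, and put $U_r=\{c^{\sigma(r,c)}\colon c\mbox{ adjacent to }r\}$. The
list consists of the empty set, then the singletons, then the sets $U_r$, and
finally $H$. Its complex encodes $\sigma$, with $F_c^\pm=\{c^\pm\}$.

Consider $G\subseteq H$ with two distinct elements $a,b$. At most one $U_r$
contains both. If there is none, or if it contains $G$, then $w(G)=w(\{a,b\})$.
Otherwise $w(G)=w(\{a,b,h\})=w(H)$ for any $h\in G\setminus U_r$. So the
combinatorial dimension is at most $3$.

Suppose that in the last case $\{a,h\}\subseteq U_{r'}$ and
$\{b,h\}\subseteq U_{r''}$. The rows $r',r''$ differ from $r$ because
$h\notin U_r$, and from each other because only $U_r$ contains $\{a,b\}$. The
three rows and the columns of $a,b,h$ then form a $6$-cycle. Hence, if $\Gamma$
has no $6$-cycle either, one of $\{a,h\},\{b,h\}$ has value $w(H)$, and the
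combinatorial dimension is at most $2$.

For every prime $p$ there are $(p+1)$-regular bipartite graphs of girth $6$ with
$p^2+p+1$ vertices per class (projective planes), and of girth $8$ with
$p^3+p^2+p+1$ vertices per class \cite{Ben}. For both,
Observation~\ref{obs:nerve} and Lemma~\ref{lem:count} show that the convex
dimension exceeds $(p+1)/16-1$. Bertrand's postulate gives the bounds for all
large $n$. \qed

\subsection{The Main Construction}\label{sec:construction}
To get further, we let many columns share one pair of constraints. The two
members of the pair will be compatible with each other, except in the presence
of two additional constraints that select one of these columns.

Fix $t\in\{3,4\}$, a prime $p\geq5$, and disjoint sets $A,A'\subseteq\F_p$ of
size $k\geq2$ each. The set $H$ has $2kp+2k^2$ constraints, of two kinds:
\begin{itemize}
\item the \emph{marks} $(a,b)\in(A\cup A')\times\F_p$, where $a$ is the
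\emph{abscissa} of the mark;
\item the \emph{switches} $j^+$ and $j^-$, for $j\in A\times A'$.
\end{itemize}
A set $S$ of marks is \emph{proper} if its abscissas are distinct. A pair
$j=(a,a')\in A\times A'$ is \emph{active} for $S$ if both $a$ and $a'$ occur as
abscissas in $S$. Two marks have at most one active pair, and three marks have
at most two.

The rows of $\Gamma$ are the $p^t$ polynomials $f$ over $\F_p$ of degree less
than $t$. The columns are the $k^2p^2$ sets $c=\{(a,b),(a',b')\}$ of two marks
with $a\in A$ and $a'\in A'$; we write $j(c)=(a,a')$. We join $f$ to $c$ if
$f(a)=b$ and $f(a')=b'$. For each $f$ and $j$, exactly one neighbor $c$ of $f$
has $j(c)=j$. So there are $p^tk^2$ edges, and a signing is the same as an
arbitrary choice of signs $\sigma(f,j)$.

Given $\sigma$, we form a list in three parts.
\begin{enumerate}
\item[(I)] For every proper set $S$ of fewer than $t$ marks, and every choice
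$\tau$ of one switch from each pair active for $S$, take the set $U(S,\tau)$
consisting of $S$, the chosen switches, and both switches of every inactive
pair. These sets come in order of nondecreasing $|S|$.
\item[(II)] Next, in any order, take for every row $f$ the set
\[
U_f=\{(a,f(a))\colon a\in A\cup A'\}\cup
    \{j^{\sigma(f,j)}\colon j\in A\times A'\}.
\]
\item[(III)] The last set is $H$.
\end{enumerate}
Let $(H,w)$ be the LP-type problem defined by this list.

\begin{lem}\label{lem:encodes}
The complex $\K(w)$ encodes $\sigma$.
\end{lem}

\pf Put $F_c^\pm=c\cup\{j(c)^\pm\}$. If $f$ is adjacent to $c$, then $U_f$
contains $F_c^{\sigma(f,j(c))}$. A set from (I) that contains $c$ has only one
switch of $j(c)$, since this pair is active, and a set from (II) has only one
switch of every pair. Hence $F_c^+\cup F_c^-$ is not a face. \qed

\begin{lem}\label{lem:dim}
For every $\sigma$, the combinatorial dimension of $(H,w)$ is at most $t+1$.
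\end{lem}

\pf Let $G\subseteq H$, and let $S$ be the set of marks in $G$. We find
$B\subseteq G$ with $|B|\leq t+1$ and $w(B)=w(G)$, distinguishing three cases.

\paragraph*{$S$ is not proper.} Let $B$ consist of two marks of $S$ with the
same abscissa. The only member of the list containing $B$ is $H$.

\paragraph*{$S$ is proper and $|S|\geq t$.} Choose $T\subseteq S$ with $|T|=t$,
and let $f$ be the unique polynomial of degree less than $t$ through these
marks. Only $U_f$ and $H$ contain $T$. If $G\subseteq U_f$, take $B=T$.
Otherwise add to $T$ one element of $G\setminus U_f$.

\paragraph*{$S$ is proper and $|S|<t$.} If $G$ has both switches of an active
pair, then it contains one of the four-element nonfaces $F_c^+\cup F_c^-$, and
we take this set as $B$. Otherwise let $B$ consist of $S$ and those switches of
$G$ that belong to active pairs. Its size is at most $2+1$ for $t=3$, and at
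most $3+2$ for $t=4$. Some set $U(S,\tau)$ contains $B$. All members of the list
that contain $S$ and further marks come after all the sets $U(S,\tau)$. So the
first member containing $B$ has the form $U(S,\tau)$. It includes all switches
of inactive pairs and therefore contains $G$. \qed

\begin{prop}\label{prop:main}
$D(n,5)\geq(1/60-o(1))n$ and $D(n,4)=\Omega(n^{2/3})$.
\end{prop}

\pf Choose $\sigma$ by Lemma~\ref{lem:count}. If $\K(w)$ is $D$-representable,
and in particular if $(H,w)$ has a convex representation in $\R^D$, then
\begin{equation}\label{eq:bound}
D+1>\frac{p^tk^2}{8(p^t+k^2p^2)}.
\end{equation}
For $t=4$, take $k=(p-1)/2$. Then $|H|=6k^2+2k$, and the right-hand side is at
least $k^2/10$. By the prime number theorem, $p$ can be chosen so that
$(1-o(1))n\leq|H|\leq n$.

For $t=3$, take $k=\lfloor\sqrt p\rfloor$. Then $|H|=\Theta(p^{3/2})$, and the
right-hand side is at least $k^2/16=\Omega(p)$. \qed

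This argument looks only at $\K(w)$. It therefore applies to every convex
program on $H$ in which the full set $H$ has the right bases, whatever the bases
of its subsets may be.

\subsection{Decision Trees yield Collapses}
Consider a decision tree that examines an unknown set $G\subseteq H$ by
questions ``is $h\in G$?'', never repeating a question. The sets arriving at a
leaf $\lambda$ form an interval
$[B_\lambda,T_\lambda]=\{G\colon B_\lambda\subseteq G\subseteq T_\lambda\}$.
Here $B_\lambda$ consists of the constraints with answer yes, and $T_\lambda$
omits those with answer no. We number the leaves so that at every node, the
no-subtree precedes the yes-subtree. The number $\lambda(G)$ of the leaf reached
by $G$ is then monotone in $G$: where the paths of $F\subseteq G$ part, $F$
answers no and $G$ answers yes.

The following observation is a variant of the familiar link between decision
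trees and collapsibility \cite{KSS}.

\begin{obs}\label{obs:collapse}
If a decision tree accepts exactly the faces of a complex $\K$, and
$|B_\lambda|\leq d$ at all accepting leaves, then $\K$ is $d$-collapsible.
\end{obs}

\pf Delete the intervals of the accepting leaves in decreasing order. When the
turn of $\lambda$ comes, every remaining face $G\supseteq B_\lambda$ has
$\lambda(G)\geq\lambda$ by monotonicity, and hence lies in
$[B_\lambda,T_\lambda]$. So the deletion is an elementary $d$-collapse. \qed

\begin{lem}\label{lem:tree}
For $t=4$, the faces of the complex $\K(w)$ from
Subsection~\ref{sec:construction} are recognized by a decision tree with
$|B_\lambda|\leq5$ at accepting leaves and $|B_\lambda|\leq6$ at rejecting
leaves.
\end{lem}

\pf Ask for the marks in a fixed order until four have been found or none is
left. Reject if the set $S$ found is not proper. If $|S|=4$, let $f$ be the
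polynomial through $S$. Ask for the remaining constraints outside $U_f$, reject
at the first yes, and accept if there is none. If $|S|\leq3$, go through the at
most two active pairs and ask for both switches. Reject as soon as both switches
of a pair are present, and accept if this does not happen.

The three cases in the proof of Lemma~\ref{lem:dim} show that the answers are
correct. An accepting path has at most $\max(4,3+2)$ answers yes, and a
rejecting path has at most $\max(4+1,3+1+2)$. \qed

\begin{pf*}{PROOF of Theorem \ref{thm:nerves}.}
For $t=4$, the complex $\K(w)$ is $5$-collapsible by Lemma~\ref{lem:tree} and
Observation~\ref{obs:collapse}, and (\ref{eq:bound}) applies to it. For the
second claim, take the complex obtained from a projective plane in
Proposition~\ref{prop:girth}. Ask for constraints until two have been found, and
accept if there are fewer. Reject if no $U_r$ contains the two. Otherwise,
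accept exactly if all remaining constraints outside the unique such $U_r$ are
absent. Accepting paths have at most two answers yes. \qed
\end{pf*}

\subsection{Nondegenerate Problems}
A monotone map on $2^H$ whose nonempty level sets are intervals $[B,T]$ is a
nondegenerate LP-type problem: every set in $[B,T]$ has the violators
$H\setminus T$ and the unique basis $B$. (See \cite{BG} for the corresponding
description of nondegenerate violator spaces.) One could therefore break the
ties of $w$ with a decision tree. This alone would not preserve the lower bound,
since a basis-equivalent problem may order the bases differently and need not
put the faces below the nonfaces. We add two constraints that force the required
comparisons.

\begin{prop}\label{prop:nondeg}
Let $\K$ be the complex on $H$ from Lemma~\ref{lem:tree}. There is a
nondegenerate LP-type problem with $|H|+2$ constraints and combinatorial
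dimension at most $7$ that has a convex representation in $\R^D$ only if $\K$ is
$D$-representable.
\end{prop}

\pf Let $u,v$ be new constraints. For $G\subseteq H$ and $Y\subseteq\{u,v\}$,
define $w'(G\cup Y)$ by the following table, where pairs are ordered
lexicographically and $\lambda$ comes from the tree of Lemma~\ref{lem:tree}.
\begin{center}
\tabcolsep0.3cm
\begin{tabular}{|c||c|c|c|c|}\hline
$Y$ & $\emptyset$ & $\{u\}$ & $\{v\}$ & $\{u,v\}$\\ \hline
$G\in\K$ & $(0,\lambda(G))$ & $(1,0)$ & $(0,\lambda(G))$ & $(2,\lambda(G))$\\ \hline
$G\notin\K$ & $(0,\lambda(G))$ & $(1,0)$ & $(2,\lambda(G))$ & $(2,\lambda(G))$\\ \hline
\end{tabular}
\end{center}
The first coordinate is monotone because $\K$ is a complex. Where it stays the
same, the second coordinate is monotone. The level set of $(1,0)$ is
$[\{u\},H\cup\{u\}]$. The level sets of $(0,\lambda)$ and $(2,\lambda)$ are,
respectively,
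\[
\begin{array}{lll}
{[B_\lambda,\,T_\lambda\cup\{v\}]},\quad &
{[B_\lambda\cup\{u,v\},\,T_\lambda\cup\{u,v\}]}\quad &
\mbox{if $\lambda$ accepts},\\
{[B_\lambda,\,T_\lambda]}, &
{[B_\lambda\cup\{v\},\,T_\lambda\cup\{u,v\}]} &
\mbox{if $\lambda$ rejects}.
\end{array}
\]
So $w'$ is a nondegenerate LP-type problem, and its bases have at most
$\max(5+2,6+1)=7$ elements.

Take a convex representation, and let $\omega$ be its value function. It has the
same violators as $w'$. Since $\vi(\{u\})=\{v\}$, the value $a=\omega(\{u\})$ is
not $+\infty$, and (\ref{eq:cl}) gives $\omega(G\cup\{u\})=a$ for all
$G\subseteq H$. If $G\in\K$, then $u$ violates $G$ and $v$ does not, so
\[
\omega(G\cup\{v\})=\omega(G)\prec\omega(G\cup\{u\})=a.
\]
If $G\notin\K$, then $u$ does not violate $G\cup\{v\}$, so
\[
\omega(G\cup\{v\})=\omega(G\cup\{u,v\})\succeq a.
\]
Thus $\K$ is the nerve of the convex sets
$C_h\cap C_v\cap\{x\in X\colon x\prec a\}$, $h\in H$. \qed

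Propositions~\ref{prop:upper}, \ref{prop:main} and~\ref{prop:nondeg}, the last
combined with (\ref{eq:bound}), prove Theorem~\ref{thm:main}.

\section{An Upper Bound in Combinatorial Dimension Two}\label{sec:two}
In this section, $U_1,\ldots,U_m$ is the list of closed sets from
Lemma~\ref{lem:list}, and $w$ is defined by this list. In particular,
$w(\emptyset)=1$ and $w(U_i)=i$.

\subsection{Separated Points yield Convex Programs}
The first lemma holds in every combinatorial dimension.

\begin{lem}\label{lem:lift}
Let $y_1,\ldots,y_m\in\R^D$. Suppose that for every nonempty basis $B$, the sets
\[
Q_{B,h}=\conv\{y_j\colon j<w(B),\ h\in U_j\},\qquad h\in B,
\]
have no common point. Then $(H,w)$ has a convex representation in $\R^{D+2}$.
\end{lem}

\pf Write $\hat y_j=(y_j,1)$ and $L=\max_j\|\hat y_j\|$. For small
$\varepsilon\in(0,1)$, put
\[
x_j=(\varepsilon^j\hat y_j,\,j),\qquad X=\conv\{x_1,\ldots,x_m\},\qquad
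C_h=\conv\{x_j\colon h\in U_j\}.
\]
The objective is the last coordinate. If $w(G)=i$, then $x_i\in C_G$, and it
suffices to show that no other point of $C_G$ has objective value at most $i$.
This is clear for $i=1$. For $i>1$, suppose that $x$ is such a point. Let
$B\neq\emptyset$ be a basis of $G$, and let $\xi$ consist of the first $D+1$
coordinates of $x-x_i$.

Fix $h\in B$ and write $x=\sum_j\kappa_jx_j$ as a convex combination of points
with $h\in U_j$. Let $\kappa=\sum_{j<i}\kappa_j$. From
$\sum_j\kappa_j(j-i)\leq0$ we get $\sum_{j>i}\kappa_j\leq(m-1)\kappa$, and so
$1-\kappa_i\leq m\kappa$. As $x\neq x_i$, it follows that $\kappa>0$. Now
\[
\xi=\sum_{j<i}\kappa_j\varepsilon^j\hat y_j+
\Bigl(\sum_{j>i}\kappa_j\varepsilon^j\hat y_j
      -(1-\kappa_i)\varepsilon^i\hat y_i\Bigr).
\]
With $s=\sum_{j<i}\kappa_j\varepsilon^j\geq\kappa\varepsilon^{i-1}$, the first
sum equals $s\cdot(q,1)$ for some $q\in Q_{B,h}$. The term in parentheses has
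norm at most $2m\kappa\varepsilon^iL\leq2mL\varepsilon s$.

Divide the first $D$ coordinates of $\xi$ by its last one. The resulting point
does not depend on $h$, and we have just seen that it lies within distance
$O(\varepsilon)$ of every $Q_{B,h}$, where the constant depends only on $m$ and
$L$. These sets are compact and have no common point, and there are finitely
many bases. This is a contradiction once $\varepsilon$ is small enough. \qed

\subsection{Sampling at Several Scales}
Now let the combinatorial dimension be at most $2$, and let $n=|H|\geq3$. Every
set has the same closure as one of its subsets of size at most $2$. So
$m\leq n^2$, and the subsets of any $R\subseteq H$ have at most $(|R|+1)^2$
distinct closures.

Call $(i,u,v)$ a \emph{test} if $u\in U_i$, $v\in H$ and $i<w(\{u,v\})$. We look
for short vectors $y_i$ and $z_h$, in any dimension, such that
\begin{equation}\label{eq:margin}
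\langle y_i,z_u-z_v\rangle\geq1\qquad\mbox{for every test $(i,u,v)$}.
\end{equation}
To find them, we approximate each $U_i$ by the closures of smaller and smaller
samples. This combines the sampling behind Clarkson's algorithms \cite{Cla} with
chaining, as used in discrepancy theory \cite{MatDisc}. Put
\[
\alpha=3(\log_2n+2)^2,\qquad\beta=145\sqrt n\,\ln^2n.
\]

\begin{lem}\label{lem:margin}
There are vectors satisfying (\ref{eq:margin}) with $\|y_i\|^2\leq\alpha$ for
all $i$ and $\|z_h\|^2\leq\beta$ for all $h$.
\end{lem}

\pf We first fix a probability distribution $\mu$ on $H$ and achieve the last
condition on average with respect to $\mu$. Let $\nu$ be the mean of $\mu$ and
the uniform distribution. Define
\[
\eta_s=2^{2^s-1}/\sqrt n,\qquad\mbox{so that}\quad
\eta_s=2\sqrt n\,\eta_{s-1}^2,
\]
and let $T\geq1$ be the least index with $\eta_T\geq1$. Then $2^T<\log_2n+2$.

For $0\leq s<T$, draw $\lceil4\ln n/\eta_s\rceil$ independent elements according
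to $\nu$. A set of measure greater than $\eta_s$ is missed with probability less
than $n^{-4}$. Hence there is a set $R_s$ with $|R_s|+1\leq6\ln n/\eta_s$ that
meets every difference $U_i\setminus U_j$ of measure greater than $\eta_s$. For
a closed set $W$, let
\[
\pi_s(W)=\cl(W\cap R_s)\quad(s<T),\qquad\pi_T(W)=\emptyset,
\]
and let $E_s(W)=W\setminus\pi_s(W)$. We have $\nu(E_s(W))\leq\eta_s$: for $s<T$
because $E_s(W)$ is disjoint from $R_s$, and for $s=T$ trivially. In particular,
\begin{equation}\label{eq:fine}
|E_0(W)|\leq2n\eta_0=2\sqrt n.
\end{equation}
For $1\leq s\leq T$, let ${\mathcal F}_s$ be the family of closures of subsets
of $R_{s-1}$. As $\mu\leq2\nu$,
\begin{equation}\label{eq:coarse}
\sum_{W\in{\mathcal F}_s}\mu(E_s(W))\leq
\frac{36\ln^2n}{\eta_{s-1}^2}\cdot2\eta_s=144\sqrt n\,\ln^2n.
\end{equation}

Our vectors have one coordinate for each $h\in H$ and one for each pair $(s,W)$
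with $1\leq s\leq T$ and $W\in{\mathcal F}_s$. Given $i$, put $W_0=U_i$ and
$W_{s+1}=\pi_s(W_s)$ for $0\leq s\leq T$. The nonzero entries are as follows.
\begin{itemize}
\item $y_i$ has the entry $2^Tn^{-1/4}$ at each $h\in E_0(W_0)$, and the entry
$2^{T-s/2}$ at $(s,W_s)$ for $1\leq s\leq T$.
\item $z_h$ has the entry $n^{1/4}$ at $h$, and the entry $2^{-s/2}$ at each
$(s,W)$ with $h\in E_s(W)$.
\end{itemize}
By (\ref{eq:fine}), $\|y_i\|^2\leq3\cdot4^T\leq\alpha$, and by
(\ref{eq:coarse}), $\sum_h\mu(h)\|z_h\|^2\leq\beta$. Moreover,
\[
\langle y_i,z_h\rangle=\sum_{0\leq s\leq T\colon\,h\in E_s(W_s)}2^{T-s}.
\]
Consider a test $(i,u,v)$. Since $u\in W_0$ and $W_{T+1}=\emptyset$, there is a
least $s$ with $u\in E_s(W_s)$, and $u$ belongs to all of $W_0,\ldots,W_s$. By
(\ref{eq:cl}) and monotonicity, these sets have value at most $i<w(\{u,v\})$, so
none of them contains $v$. Therefore
\[
\langle y_i,z_u-z_v\rangle\geq2^{T-s}-\sum_{r=s+1}^T2^{T-r}=1.
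\]

It remains to remove $\mu$. The vectors depend only on $R_0,\ldots,R_{T-1}$, so
only finitely many systems of vectors arise as $\mu$ varies. By the minimax
theorem, there is a probability distribution on these systems under which
$\|z_h\|^2$ has expectation at most $\beta$ for every $h$. Multiply each system
by the square root of its probability, and concatenate corresponding vectors.
Inner products and squared norms of the concatenations are the expectations of
those in the individual systems, so all requirements hold. \qed

\subsection{Reducing the Dimension}
We use the Johnson--Lindenstrauss lemma \cite{JL} in its inner product form: for
$N\geq2$ vectors of norm at most $1$ and $0<\theta<1$, there is a linear map to
a space of dimension $O(\theta^{-2}\log N)$ that changes each of their inner
products by at most $\theta$.

\begin{pf*}{PROOF of Theorem \ref{thm:small}.}
The lower bounds are in Propositions~\ref{prop:girth} and~\ref{prop:main}. For
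the upper bound, take the vectors of Lemma~\ref{lem:margin}, and apply the
Johnson--Lindenstrauss lemma to all $y_i/\sqrt\alpha$ and $z_h/\sqrt\beta$ with
$\theta=1/(3\sqrt{\alpha\beta})$. The images $y_i',z_h'$ lie in dimension
$O(\alpha\beta\log n)=O(\sqrt n\log^5n)$, and
$\langle y_i',z_u'-z_v'\rangle\geq3\theta-2\theta>0$ for every test.

We check the hypothesis of Lemma~\ref{lem:lift} for the points $y_i'$. If
$B=\{h\}$, then $Q_{B,h}$ is empty. If $B=\{u,v\}$, the inner product with
$z_u'-z_v'$ is positive on $Q_{B,u}$ and negative on $Q_{B,v}$. The lemma now
gives the representation. \qed
\end{pf*}

\section{Conclusions}
The concrete representation of \cite{GMRS} can always be made convex, but from
combinatorial dimension $5$ on, the worst case needs a number of variables
proportional to the number of constraints. Clarkson's algorithms thus solve,
with a linear expected number of violation tests, problems that are not
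basis-equivalent to any convex program of sublinear dimension.

The least $\delta$ with $D(n,\delta)=\Theta(n)$ is $3$, $4$ or $5$, and we do
not know which. The growth of $D(n,2)$ between $n^{1/3}$ and $n^{1/2}\log^5n$ is
also open. Our signings are found by counting, and an explicit family with
linear convex dimension would be of interest. Finally, acyclic unique sink
orientations of grids are a natural source of nondegenerate examples. It remains
to be seen whether their violator spaces can have linear convex dimension when
the dimension of the grid is fixed.

\end{document}
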